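# When Is Active Learning Exponentially Fast?

Claude

*Autonomous unpublished manuscript*

## Abstract

How few labels suffice to learn a classifier, when the learner chooses the points to label and the count may depend on the target? Balcan, Hanneke and Wortman (2008) showed that for many classes and distributions, $\mathrm{polylog}(1/\varepsilon)$ labels give error $\varepsilon$, even though the worst case needs order $1/\varepsilon$. They asked for a necessary and sufficient condition for this exponential rate.

We give one in terms of *random stars*. These are random tuples of well-separated hypotheses in which, at any fixed point, the number of outvoted members has an exponential tail. A VC class is learnable at an exponential rate if and only if it is a countable union of classes whose random stars have polylogarithmic size. The same condition is necessary and sufficient under bounded label noise, and a certificate condition covers arbitrary classes. We also show that neither the disagreement coefficient nor the splitting index can replace random stars. The main step is a polynomially tight bound on the label complexity under a fixed distribution, which does not depend on how rare the informative points are.

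## 1 Introduction

How much does a learner gain by choosing its own questions? For thresholds on $[0,1]$, binary search reaches error $\varepsilon$ with $O(\log(1/\varepsilon))$ labels, while random examples need order $1/\varepsilon$. For intervals the gain seems to vanish, since finding an interval of length $\varepsilon$ takes order $1/\varepsilon$ queries.

Balcan, Hanneke and Wortman [1] observed that this lower bound changes the target as $\varepsilon$ shrinks. A fixed interval of length $w$ is found after about $1/w$ queries, and binary search does the rest. They call a class $\mathcal H$ *learnable at an exponential rate* under a distribution $\mu$ if $c(h)\,\mathrm{polylog}(1/(\varepsilon\delta))$ labels suffice for each target $h\in\mathcal H$, where $\delta$ is the failure probability. They established this rate for several natural examples, and showed that it can fail even in VC dimension one.

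**Their open problem is to find a necessary and sufficient condition on $(\mathcal H,\mu)$ for learnability at an exponential rate.** The sufficient condition in [1] is a decomposition into countably many classes with finite disagreement coefficients. To our knowledge, no condition was known to be both necessary and sufficient.

We answer the question with the *random star number* $s(\mathcal H,\varepsilon)$ of Definition 4. Our main result follows from Lemma 5 and Theorem 6.

**Theorem 1.** *Let $\mu$ be any distribution, and let $\mathcal H$ be a VC class or a countable union of VC classes. Then $\mathcal H$ is learnable at an exponential rate if and only if there are $a\ge1$ and a decomposition $\mathcal H=\bigcup_{k\ge1}\mathcal H_k$ such that, for every $k$,*
$$s(\mathcal H_k,\varepsilon)=O_k\big(\log^a(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

We then show that bounded label noise does not change the answer (Theorem 8), and give a second characterization with no capacity assumption (Theorem 10). Proposition 12 shows that the classical complexity measures give different answers. Earlier tools, examples and routine proofs are in the appendices.

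### 1.1 Our Approach

We pass between two versions of the problem.

| Uniform active learning | Non-uniform active learning |
|---|---|
| Learner knows $\mathcal H$, $\mu$ and **an accuracy $\varepsilon$** | Learner knows $\mathcal H$, $\mu$, $\delta$ and **a budget $t$** |
| Nature fixes $h\in\mathcal H$ and draws a pool | Nature fixes $h\in\mathcal H$ and draws a pool |
| Learner queries labels and outputs a classifier | Learner queries at most $t$ labels and outputs a classifier |
| **Goal: one label bound for all targets** | **Goal: error $\varepsilon$ once $t$ passes a bound that depends on $h$** |

Grouping the targets by their constants $c(h)$ reduces the right column to countably many instances of the left one. The difficulty lies in the left column. The pool is unlimited, so a point of tiny mass is as easy to query as any other. Some rare points reveal the target at once, while others only start a very long search. Bounds based on the splitting index charge for rarity and do not tell these cases apart.

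A random star describes the second case. It is a tuple of distant hypotheses that a single query might divide evenly, but the tuple is random and no query fixed in advance is likely to do so. A learner with $n$ labels has fewer than $2^n$ possible queries, so a large random star defeats it. If there is no large random star, convex separation gives a reweighting of $\mu$ under which every widely spread set of hypotheses has many dividing points. The learner samples its queries from this reweighting.

### 1.2 Related Works

**Label complexity under a fixed distribution.** The standard measures are Dasgupta's splitting index [5], the disagreement coefficient [6] and the extended teaching dimension [7]. The splitting index is closest to our work. It has two parameters: the quality $\rho$ of a good query, and the mass $\tau$ of good queries. Its upper bound grows with $\log(1/\tau)$, while its lower bound applies only to pools of size about $1/\tau$ or less (see also [9, Section 7.2]). Examples 16 and 17 show that this gap decides whether an exponential rate is possible.

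Price and Zhou [17] compete with the optimal learner up to a factor $\log|\mathcal H|$. Like theirs, our algorithm sets aside heavy balls and compares their centers at the end.

**Distribution-free active learning.** The star number of Hanneke and Yang [9], from which we take our terminology, governs the worst case over distributions. Hanneke [8] obtained target-dependent improvements over passive learning for all VC classes. Hanneke, Karbasi, Moran and Velegkas [10] classified active learning rates in the universal model of [4]. There a rate must hold under every realizable distribution, so the classification does not decide a given pair $(\mathcal H,\mu)$.

**Non-uniform learning.** Grouping targets by their individual bounds goes back to Benedek and Itai [2] for PAC learning. Lu [15] used it to show that target-dependent mistake bounds exist exactly for countable unions of Littlestone classes. We use the same argument for one direction of Lemma 5. The other direction is a version of the aggregation theorem of [1].

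## 2 Setup

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. A classifier is a measurable map $\mathcal X\to\{0,1\}$, and $\|f-g\|=\mu(f\ne g)$. Modulo null sets, classifiers form a complete separable metric space $\mathcal M$. As in [1], the learner may depend on the class $\mathcal H$ and on $\mu$. We write $\log$ for the logarithm in base two.

Nature fixes a target $h\in\mathcal H$. The learner sees an infinite i.i.d. pool $X_1,X_2,\dots\sim\mu$ and an independent random seed. It adaptively chooses indices $i$, receives $h(X_i)$, and outputs a classifier $\hat h$. All its choices are measurable.

Once the pool and seed are fixed, a learner using $n$ labels is a binary decision tree of depth $n$. Its internal nodes carry pool indices and its leaves carry classifiers. Branches on which it is undefined are filled in arbitrarily.

We freely split the pool into countably many independent infinite pools. By rejection sampling, the learner can draw pool points from any distribution with a bounded density with respect to $\mu$, at no cost in labels.

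### 2.1 Uniform Active Learning

**Definition 2 (Uniform label complexity).** $\Lambda(\mathcal H,\varepsilon)$ is the least $n$ such that some learner using at most $n$ labels satisfies $\Pr(\|\hat h-h\|\le\varepsilon)\ge3/4$ for every $h\in\mathcal H$.

### 2.2 Exponential Rates as Non-uniform Guarantees

**Definition 3 (Exponential rate [1]).** $\mathcal H$ is *learnable at an exponential rate* if there are a learner, a number $a\ge1$ and a function $c:\mathcal H\to(0,\infty)$ with the following property. On input $(t,\delta)$ the learner uses at most $t$ labels, and for all $h\in\mathcal H$ and $\varepsilon,\delta\in(0,1/4]$,
$$t\ge c(h)\log^a\frac1{\varepsilon\delta}\quad\Longrightarrow\quad\Pr(\|\hat h-h\|\le\varepsilon)\ge1-\delta.$$

We call a quantity $F$ *piecewise polylogarithmic on $\mathcal H$* if there are $a\ge1$ and a decomposition $\mathcal H=\bigcup_{k\ge 1}\mathcal H_k$ with $F(\mathcal H_k,\varepsilon)=O_k(\log^a(1/\varepsilon))$ for all $k$. If the degree in Definition 3 is allowed to depend on $h$, our characterizations hold with the degree depending on $k$, by the same proofs.

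### 2.3 Random Stars

A tuple $T=(h_1,\dots,h_m)$ is *$\varepsilon$-separated* if $\|h_i-h_j\|>\varepsilon$ for all $i\ne j$. Its *minority count* at $x$ is
$$M_T(x)=\min_{y\in\{0,1\}}\big|\{i:h_i(x)=y\}\big|.$$

**Definition 4 (Random star number).** $\mathcal H$ *has random stars of size $m$ at scale $\varepsilon$* if, for every $\eta>0$, there is a finitely supported distribution over $\varepsilon$-separated tuples $T\in\mathcal H^m$ such that
$$\mathbb E_T\,2^{M_T(x)}\le2\qquad\text{for all $x$ outside a set of $\mu$-measure at most $\eta$.}$$
The *random star number* $s(\mathcal H,\varepsilon)$ is the supremum of such $m$.

For example, take $m$ disjoint intervals of length $1/m$ under the uniform distribution. They have $M_T\le1$ everywhere, so this single tuple is a star at every scale below $2/m$. Note that $s$ can only decrease on passing to a subclass.

## 3 Exponential Rates in the Realizable Setting

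We begin with the reduction to uniform learning, which is proved in Appendix C.1.

**Lemma 5.** *An arbitrary class $\mathcal H$ is learnable at an exponential rate if and only if $\Lambda$ is piecewise polylogarithmic on $\mathcal H$.*

The central result is that $\Lambda$ and $s$ are polynomially related.

**Theorem 6.** *Let $\varepsilon\in(0,1/4]$.*

1. *Every class satisfies $s(\mathcal H,2\varepsilon)\le2\big(\Lambda(\mathcal H,\varepsilon)+1\big)^2$.*
2. *Suppose $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and put $m=s(\mathcal H,\varepsilon)+1$. Then, with an absolute implied constant,*
$$\Lambda(\mathcal H,10\varepsilon)=O(N\log N),\qquad N=d\,m\big(m+\log(d/\varepsilon)\big).$$

*Proof of part 1.* Take a learner as in Definition 2 that uses $n$ labels, and suppose $\mathcal H$ has random stars of size $m$ at scale $2\varepsilon$.

The learner's tree has finitely many nodes. So there is a $J$ such that, with probability at least $15/16$, every index in the tree is at most $J$. Take a random star $T$ with $\eta=1/(16J)$, independent of the pool and seed. Let $Z_u$ be the pool point queried at node $u$. Let $G$ be the event that no $Z_u$ lies in the exceptional set of the star. This event depends only on the pool and seed, and
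$$\Pr(G^c)\le\tfrac1{16}+J\eta=\tfrac18.$$

Fix a pool and seed in $G$. The tree has fewer than $2^n$ internal nodes, so Jensen's inequality gives
$$\mathbb E_T\max_uM_T(Z_u)\le\log\sum_u\mathbb E_T\,2^{M_T(Z_u)}\le n+1.$$
When $n=0$, read the maximum as zero.

Follow the path on which every query receives the majority label of $T$. A member of $T$ leaves this path only if it is in the minority at one of its nodes. Hence at most $n\max_uM_T(Z_u)$ members leave it. The others reach the same leaf, whose classifier is within $\varepsilon$ of at most one of them. On $G$, the expected number of members on which the learner succeeds is therefore at most $1+n(n+1)$.

Overall, this expectation is at least $3m/4$. Thus
$$\tfrac34m\le\tfrac18m+1+n(n+1),$$
which gives $m\le2(n+1)^2$. ∎

*Proof of part 2.* The number $m$ is finite by Lemma 13, and $\mathcal H$ does not have random stars of size $m$ at scale $\varepsilon$.

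**Step 1: a query distribution.** We claim that there is a probability measure $\nu$, with bounded density with respect to $\mu$, such that
$$\int2^{M_T}\,d\nu\ge\tfrac32\qquad\text{for every $\varepsilon$-separated }T\in\mathcal H^m.\tag{1}$$

If there is no such $T$, take $\nu=\mu$. Otherwise let $\mathcal F\subset L^1(\mu)$ be the convex hull of the functions $2^{M_T}$, and let $\mathcal G=\{g\in L^1(\mu):g\le3/2\}$. By the choice of $m$, there is an $\eta>0$ with $\mu(f>2)>\eta$ for every $f\in\mathcal F$. So the convex sets $\mathcal F$ and $\mathcal G$ are at $L^1$ distance at least $\eta/2$.

By the Hahn–Banach theorem, some nonzero $w\in L^\infty(\mu)$ satisfies
$$\int fw\,d\mu\ge\int gw\,d\mu\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal G.$$
Taking $g=-\lambda\mathbf 1_{\{w<0\}}$ and letting $\lambda\to\infty$ shows that $w\ge0$ almost everywhere. Normalize $w$ to have integral one and put $d\nu=w\,d\mu$. The choice $g\equiv3/2$ gives (1).

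**Step 2: spread sets have dividing points.** For a nonempty finite $V\subseteq\mathcal H$, let $p_V(x)$ be the fraction of $V$ that takes the less common label at $x$. Put
$$A_V=\Big\{x:p_V(x)\ge\frac1{10m}\Big\}.$$
Call $f\in V$ *heavy* if more than $|V|/(2m)$ members of $V$ are within distance $\varepsilon$ of $f$. We claim that
$$V\text{ has no heavy member}\quad\Longrightarrow\quad\nu(A_V)\ge2^{-m-2}.\tag{2}$$

Draw $h_1,\dots,h_m$ in turn, each uniformly among the members of $V$ at distance more than $\varepsilon$ from all earlier draws. At least half of $V$ is available at every step, and the resulting tuple $T$ is $\varepsilon$-separated.

Fix $x\notin A_V$. Given the earlier draws, $h_i$ takes the less common label of $V$ at $x$ with probability at most $2p_V(x)$. The number of draws with this label is at least $M_T(x)$. Therefore
$$\mathbb E\,2^{M_T(x)}\le(1+2p_V(x))^m\le e^{1/5}<\tfrac54.$$
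On $A_V$ we use $2^{M_T}\le2^m$. Averaging (1) over $T$ gives $3/2\le5/4+2^m\nu(A_V)$, which proves (2).

**Step 3: the learner.** Set
$$\sigma=\min\big\{\varepsilon/2,\ (2^{m+12}md)^{-2}\big\}.$$
By Lemma 13, there is a set $V_0\subseteq\mathcal H$ of size at most $(30/\sigma)^d$ that covers $\mathcal H$ to within $\sigma$ under $(\mu+\nu)/2$.

> **Algorithm 1: Reweighted elimination**
>
> 1. Start with $V=V_0$ and an empty list of candidates.
> 2. While $V$ is nonempty:
>    - If $V$ has a heavy member $f$, add $f$ to the list and delete from $V$ every member within $\varepsilon$ of $f$.
>    - Otherwise draw a fresh point $x\sim\nu(\cdot\mid A_V)$, query it, and delete from $V$ every member that disagrees with the label.
> 3. Return the candidate chosen by Lemma 15, or any hypothesis if the list is empty.

Each round deletes at least a $1/(10m)$ fraction of $V$, whatever the label. So the number of rounds is at most
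$$R=\lfloor10\,m\,d\ln(30/\sigma)\rfloor+1=O(N).$$
Since $\ln z\le\sqrt z$, we also have $R\le56\,md/\sqrt\sigma$.

Fix the target $h$. Choose $g\in V_0$ with $\mu(g\ne h)\le2\sigma$ and $\nu(g\ne h)\le2\sigma$. By (2), given the past, each query lands in $\{g\ne h\}$ with probability at most $2^{m+3}\sigma$. The probability that any query does so is at most
$$R\,2^{m+3}\sigma\le448\,md\,2^m\sqrt\sigma<\tfrac18.$$

Outside this event no query deletes $g$, so $g$ is deleted together with a heavy member. That candidate is within $\varepsilon+2\sigma\le2\varepsilon$ of $h$.

Apply Lemma 15 with $\gamma=1/2$ and $\ell=\lceil8\ln(8R)\rceil$. There are at most $R$ candidates, so the output has error at most $10\varepsilon$ except with a further probability of $1/8$. The total number of labels is at most $R+R\ell=O(N\log N)$. ∎

The density $w$ may be enormous. This affects the number of unlabeled points inspected, but the size bound on $V_0$ holds for every probability measure.

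*Proof of Theorem 1.* **Only if:** By Lemma 5, there are $b\ge1$ and pieces with $\Lambda(\mathcal H_k,\varepsilon)=O_k(\log^b(1/\varepsilon))$. Part 1 of Theorem 6 gives $s(\mathcal H_k,\varepsilon)=O_k(\log^{2b}(1/\varepsilon))$.

**If:** Intersect the given pieces with the VC classes whose union is $\mathcal H$. Each new piece has finite VC dimension and random star number $O(\log^a(1/\varepsilon))$. By part 2 of Theorem 6, its uniform label complexity is $O(\log^{2a+1}(1/\varepsilon))$. Lemma 5 completes the proof. ∎

Failure of the condition has a witness that does not refer to decompositions. Call a class *$a$-tame* if its random star number is $O(\log^a(1/\varepsilon))$. The next result applies, in particular, to classes with a jointly Borel parametrization by a Polish space. It is proved in Appendix C.2.

**Corollary 7.** *Let $\mathcal H$ be a countable union of VC classes whose image in $\mathcal M$ is analytic. Then $\mathcal H$ is not learnable at an exponential rate if and only if, for every $a\ge1$, it contains a nonempty $G_\delta$ subset of $\mathcal M$ that has no nonempty relatively open $a$-tame subset.*

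## 4 Exponential Rates with Noise and for Arbitrary Classes

Under *$\beta$-bounded noise*, with known $\beta<1/2$, the pairs $(X_i,Y_i)$ are i.i.d. and satisfy $\Pr(Y_i\ne h(X_i)\mid X_i)\le\beta$. A query returns $Y_i$, so asking for the same index twice does not help. We require the guarantee of Definition 3 for all such noise. The distance $\|\hat h-h\|$ is an upper bound on the excess risk.

**Theorem 8.** *For every class and every $\beta<1/2$, learnability at an exponential rate under $\beta$-bounded noise is equivalent to learnability at an exponential rate without noise. In particular, Theorem 1 holds unchanged under bounded noise.*

The proof, in Appendix C.3, adapts the repeated queries of Kääriäinen [13]. It replaces repetitions by fresh points that almost certainly have the same true label.

Part 2 of Theorem 6 needs its dependence on $d$ (Example 18). For arbitrary classes we use certificates in place of stars.

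**Definition 9 (Certificate size).** A *certificate of size $k$* consists of at most $k$ pairs $(i,y)$ of a pool index and a label, together with a classifier $g$. We let $\mathrm{cert}(\mathcal H,\varepsilon)$ be the least $k$ for which there is a finite list of certificates of size $k$, depending measurably on the pool and seed, with two properties:

1. Any two certificates whose classifiers are more than $\varepsilon$ apart give opposite labels to a common index.
2. For each $h\in\mathcal H$, with probability at least $3/4$, some certificate has $\|g-h\|\le\varepsilon$ and $h(X_i)=y$ for all its pairs.

**Theorem 10.** *An arbitrary class $\mathcal H$ is learnable at an exponential rate if and only if $\mathrm{cert}$ is piecewise polylogarithmic on $\mathcal H$.*

*Proof.* We use a metric version of the classical simulation of certificates by decision trees [3, 12]. Put $k=\mathrm{cert}(\mathcal H,\varepsilon)$. By Lemma 5, it suffices to prove
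$$k\le\Lambda(\mathcal H,\varepsilon)\qquad\text{and}\qquad\Lambda(\mathcal H,4\varepsilon)\le k(2k+1).$$

For the first inequality, take the root-to-leaf paths of an optimal learner, with their leaf classifiers, as certificates. Two distinct paths give opposite labels to the index at which they part.

For the second, repeat the following $2k+1$ times: pick the first certificate not contradicted by the labels seen so far, and query all its indices. Suppose a certificate as in property 2 exists, with classifier $g^*$. It is never contradicted, so a pick is always available.

If a pick has a classifier more than $\varepsilon$ from $g^*$, it conflicts with the correct certificate at some index. That index was not queried before, since the pick was not contradicted, and it is queried now. The correct certificate has at most $k$ indices. So at least $k+1$ picks, counted with multiplicity, are within $\varepsilon$ of $g^*$.

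Output a pick that is within $2\varepsilon$ of at least $k+1$ picks. Such a pick exists. Since any two majorities intersect, it is within $3\varepsilon$ of $g^*$ and hence within $4\varepsilon$ of $h$. ∎

## 5 Random Stars Versus Disagreement and Splitting

One might hope to state Theorem 1 with a familiar complexity measure. We recall the two main candidates.

**Definition 11 ([6], [5]).** The *disagreement coefficient* of $h$ in $\mathcal H$ is
$$\theta_h(\varepsilon)=\sup_{r\ge\varepsilon}\frac1r\,\mu\{x:\text{two members of $\mathcal H$ within $r$ of $h$ disagree at }x\}.$$

A point $x$ *$\rho$-splits* a finite set $Q$ of pairs of hypotheses if, for each label $y$, at most $(1-\rho)|Q|$ pairs have both members equal to $y$ at $x$. A class is *$(\rho,\varepsilon,\tau)$-splittable* if, for every finite set $Q$ of its pairs at distance more than $\varepsilon$, the points that $\rho$-split $Q$ have mass at least $\tau$.

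**Proposition 12.** *There are two pairs $(\mathcal H,\mu)$, each on a countable domain and of VC dimension at most two, with the following properties.*

1. *The first has $\Lambda(\mathcal H,\varepsilon)=O(\log(1/\varepsilon))$. Yet every countable decomposition has a piece on which, along a sequence $\varepsilon\to0$, two quantities exceed every power of $\log(1/\varepsilon)$. One is the disagreement coefficient of some member. The other is the infimum of $1/\rho+\log(1/\tau)$ over all $(\rho,\tau)$ for which the piece is $(\rho,\varepsilon,\tau)$-splittable.*
2. *The second is $(1/2,\varepsilon,\tau(\varepsilon))$-splittable for every $\varepsilon>0$, with $\tau(\varepsilon)>0$. Yet it is not learnable at an exponential rate.*

Examples 16 and 17 prove the two parts. The table summarizes the outcome for VC classes.

| Condition on each of countably many pieces | Relation to an exponential rate |
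|---|---|
| Finite disagreement coefficients | Sufficient [1], not necessary |
| Polylogarithmic $1/\rho$ and $\log(1/\tau)$ | Sufficient [5, 1], not necessary |
| Polylogarithmic $1/\rho$, with any $\tau>0$ | Not sufficient |
| **Polylogarithmic random star number** | **Necessary and sufficient** |

## 6 Discussion

**Summary of Results.** We characterized active learnability at an exponential rate in the model of Balcan, Hanneke and Wortman. For countable unions of VC classes, the criterion is a decomposition into pieces with polylogarithmic random stars. For arbitrary classes, it is a decomposition into pieces with polylogarithmic certificates. Both criteria are unchanged by bounded noise.

**Interpretation.** The distribution enters the random star number in only two ways: through the distances between hypotheses, and through its null sets. The rarity of an informative point carries no separate cost. The obstacle is a group of distant hypotheses that can be divided only by points the learner cannot locate. Example 17 shows that a single tuple cannot express this, so the stars have to be random.

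**Future Directions.** Theorem 6 leaves a gap between roughly $\sqrt s$ and $s^2$. It therefore decides whether the label complexity is polylogarithmic, but does not determine the best power of the logarithm. Our learners also know $\mu$, and we bound neither their running time nor their use of unlabeled data. It would be interesting to know when the exponential rate survives restrictions on these resources.

## References

[1] M.-F. Balcan, S. Hanneke and J. Wortman Vaughan. The true sample complexity of active learning. *COLT*, 2008; *Machine Learning* 80, 2010.

[2] G. Benedek and A. Itai. Nonuniform learnability. *ICALP*, 1988.

[3] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[5] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

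[6] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

[7] S. Hanneke. Teaching dimension and the complexity of active learning. *COLT*, 2007.

[8] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR* 13, 2012.

[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

[10] S. Hanneke, A. Karbasi, S. Moran and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[12] R. Jain, T. Lee and N. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. Preprint, 2014.

[13] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[14] S. Kulkarni, S. Mitter and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning* 11, 1993.

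[15] Z. Lu. When is inductive inference possible? *NeurIPS*, 2024.

[16] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[17] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

[18] S. Solecki. Covering analytic sets by families of closed sets. *J. Symbolic Logic* 59, 1994.

## A Tools from Previous Work

**Lemma 13 (Haussler [11]).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $\sigma\in(0,1]$. Under any probability measure, a $\sigma$-separated subset of $\mathcal H$ has size at most $e(d+1)(2e/\sigma)^d\le(30/\sigma)^d$. In particular, $\mathcal H$ contains a $\sigma$-cover of at most that size.*

**Lemma 14 (Solecki [18]).** *Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set that cannot be so covered.*

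The next procedure combines the pairwise tests of [1] with the farthest-pair elimination order of [16]. The noiseless case is $\gamma=1/2$.

**Lemma 15 (Selection).** *Assume $\beta$-bounded noise and put $\gamma=1/2-\beta$. Given $L$ candidates and an integer $\ell$, a learner can use at most $L\ell$ labels to choose a candidate whose distance to the target is at most $1+2/\gamma$ times the smallest such distance. It fails with probability at most $Le^{-\ell\gamma^2/2}$.*

*Proof.* While some two surviving candidates are at positive distance, take a farthest pair $f,g$. Query $\ell$ fresh points from $\mu(\cdot\mid f\ne g)$ and delete the candidate that agrees with fewer labels, breaking ties arbitrarily. At the end, return any survivor.

Let $f^*$ be a best candidate, at distance $r$ from the target. Consider a comparison of $f^*$ with a candidate at distance $\Delta>2r/\gamma$. Each label agrees with $f^*$ with probability at least $1-\beta-r/\Delta\ge1/2+\gamma/2$. By Hoeffding's inequality and a union bound, $f^*$ wins all such comparisons except with probability $Le^{-\ell\gamma^2/2}$.

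If $f^*$ survives, the output has error $r$. If it is deleted in a comparison with $\Delta\le2r/\gamma$, then every survivor is within $\Delta$ of $f^*$, and the output has error at most $(1+2/\gamma)r$. ∎

## B Examples

The first two examples add threshold points to a tree of the kind used in the lower bound of [1]. For $j\ge1$, put
$$K_j=2^{2^j},\qquad P_j=K_1\cdots K_j,\qquad w_j=\frac{2^{-j-1}}{P_j},\qquad\varepsilon_j=\tfrac32w_j.$$
Then $\log(1/\varepsilon_j)=\Theta(2^j)$, so $K_j$ eventually exceeds every power of $\log(1/\varepsilon_j)$.

Let $L_j$ be a multiple of $K_j$, to be chosen. The hypotheses $h_b$ are indexed by sequences $b\in B=\prod_j\{0,\dots,L_j-1\}$. Write $b|_j$ for the prefix of length $j$. The domain has three disjoint parts.

- **Tree points.** At level $j$ there is one point of mass $w_j$ for each $v\in\prod_{i\le j}\{0,\dots,K_i-1\}$. We set $h_b(v)=1$ exactly when $b_i\equiv v_i\pmod{K_i}$ for all $i\le j$.
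- **Threshold points.** At level $j$ there is one point for each $u\in\prod_{i\le j}\{0,\dots,L_i-1\}$. They have equal masses that sum to $w_j2^{-K_j}$. We set $h_b(u)=1$ exactly when $b|_j\le u$ in lexicographic order.
- **A dummy point.** It carries the remaining mass and always has label $0$.

The sets of hypotheses that label two tree points with $1$ are nested or disjoint. For two threshold points they are nested. So a shattered set contains at most one point of each kind, and the VC dimension is at most two.

We use three facts.

**(F1)** If $b|_{j-1}=b'|_{j-1}$, then $\|h_b-h_{b'}\|\le\sum_{i\ge j}3w_i\le6w_j$.

**(F2)** Suppose some sequences share their first $j-1$ coordinates and have distinct $j$-th coordinates modulo $K_j$. Their hypotheses are at pairwise distance at least $2w_j>\varepsilon_j$. They are unanimous at all points of level below $j$, and any other tree point is labeled $1$ by at most one of them.

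**(F3)** In every countable decomposition of the class, some piece is *dense above* some prefix $p$. This means that every finite extension of $p$ is a prefix of some $b$ with $h_b$ in the piece. This is the Baire category theorem in $B$.

**Example 16 (Rare points that help).** Take $L_j=K_j$. Every point has positive mass, so it almost surely appears in the pool. Binary search on the threshold points of level $j$ finds $b|_j$ with $\log P_j$ labels. By (F1), the resulting error is at most $6w_{j+1}\le1/P_j$. Since $\log P_{j+1}=2\log P_j+2$, we get $\Lambda(\mathcal H,\varepsilon)=O(\log(1/\varepsilon))$.

Now take a piece that is dense above $p$, a member $h_b$ with $b$ extending $p$, and any $j>|p|$. Choose $K_j$ members of the piece that extend $b|_{j-1}$ with all possible next coordinates.

By (F1) they lie within $6w_j$ of $h_b$. They disagree on $K_j$ tree points of mass $w_j$ each. Hence $\theta_{h_b}(\varepsilon_j)\ge K_j/6$ within the piece.

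Let $Q$ consist of all pairs of these members. By (F2), only threshold points of level at least $j$ can $\rho$-split $Q$ for any $\rho>2/K_j$. Their total mass is at most $2^{-K_j}$. So if the piece is $(\rho,\varepsilon_j,\tau)$-splittable, then $1/\rho+\log(1/\tau)\ge K_j/2$. The members lie within $4\varepsilon_j$ of $h_b$, so the conclusion also holds for the localized index of [5].

**Example 17 (Rare points that do not help).** Take $L_j=K_j2^{K_j}$.

We first check splittability. Given $\varepsilon$, choose $j$ with $6w_{j+1}\le\varepsilon$. By (F1), hypotheses at distance more than $\varepsilon$ have distinct prefixes of length $j$. Given a finite set $Q$ of such pairs, take the smaller prefix from each pair, and let $u$ be a median of these prefixes.

If both members of a pair label $u$ with $1$, the smaller prefix is strictly below $u$. If both label it with $0$, the smaller prefix is strictly above $u$. Each case covers at most half of $Q$. So the class is $(1/2,\varepsilon,\tau(\varepsilon))$-splittable, where $\tau(\varepsilon)$ is the mass of one threshold point of level $j$.

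Similarly, every $\varepsilon$-separated $m$-tuple has minority count $\lfloor m/2\rfloor$ at some such point. So if Definition 4 allowed only a single tuple, stars would have size at most three.

Random stars are much larger. Take a piece that is dense above $p$, any $j>|p|$, and an extension $p'$ of $p$ of length $j-1$. For each $i<L_j$, choose a member $g_i$ of the piece whose index extends $(p',i)$. Cut $g_0,\dots,g_{L_j-1}$ into $2^{K_j}$ consecutive blocks of size $K_j$, and let $T$ be a uniformly random block.

By (F2), $T$ is $\varepsilon_j$-separated and $M_T\le1$ at every tree point. At a threshold point $u$, the label $g_i(u)$ is monotone in $i$, so at most one block is not unanimous. Hence
$$\mathbb E_T\,2^{M_T(u)}\le1+2^{-K_j}\,2^{K_j/2}\le2.$$
The piece therefore has random star number at least $K_j$ at scale $\varepsilon_j$, for all large $j$. By (F3) and Theorem 1, the class is not learnable at an exponential rate.

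**Example 18 (The role of the VC dimension).** Let $\mathcal H$ be the parities on $\{0,1\}^d$ under the uniform distribution. Any $m$ distinct parities satisfy
$$\mathbb E_x\big[M_T(x)(m-M_T(x))\big]=\frac{m(m-1)}4,$$
so $\mathbb E_xM_T(x)\ge(m-1)/4$. Taking $\eta<2^{-d}$ in Definition 4 and applying Jensen's inequality gives $s(\mathcal H,\varepsilon)\le5$ at every scale.

For $\varepsilon<1/4$, each leaf of a learner's tree is accurate for at most one parity. A successful learner with $n$ labels thus needs $2^n\ge\frac34 2^d$, so $\Lambda(\mathcal H,\varepsilon)\ge d$.

## C Omitted Proofs

### C.1 Proof of Lemma 5

**Only if:** Put $\mathcal H_k=\{h:c(h)\le k\}$. Running the learner with $\delta=1/4$ gives $\Lambda(\mathcal H_k,\varepsilon)\le\lceil k\log^a(4/\varepsilon)\rceil$.

**If:** This is the case $\beta=0$ of the following lemma.

**Lemma 19 (Aggregation).** *Assume $\beta$-bounded noise, and let $\mathcal H=\bigcup_k\mathcal H_k$. Suppose there are $b\ge1$ and constants $c_k\ge1$ such that, for all $k,j\ge1$, some learner uses at most $c_kj^b$ labels and has error at most $2^{-j}$ with probability at least $1/2$ on each target in $\mathcal H_k$. Then one learner, given $(t,\delta)$, has error at most $\varepsilon$ with probability at least $1-\delta$ on each target in $\mathcal H_k$, once $t$ exceeds*
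$$O_{k,\beta}\big(\log^b(1/\varepsilon)\log(1/\delta)+\log^4(1/\delta)\big).$$

*Proof.* Put $u=\lceil\log(2/\delta)\rceil$ and $\gamma=1/2-\beta$. For each $k\le\sqrt t$, let $j_k$ be the largest $j\ge1$ with $c_kj^b\le t/(4k^2u)$, and skip $k$ if there is none. Run the learner for $(k,j_k)$ independently $u$ times.

These runs use at most $\sum_kt/(4k^2)\le t/2$ labels and produce at most $u\sqrt t$ candidates. Choose among them by Lemma 15 with $\ell=\lfloor\sqrt t/(2u)\rfloor$, which uses at most $t/2$ further labels. If there is no candidate, return any hypothesis.

Fix $h\in\mathcal H_k$ and put $j=\lceil\log((1+2/\gamma)/\varepsilon)\rceil$. If $t\ge4k^2uc_kj^b$, then $k\le\sqrt t$ and $j_k\ge j$. So some candidate has error at most $\varepsilon/(1+2/\gamma)$, except with probability $2^{-u}\le\delta/2$.

Write $z=\sqrt t/u$. The selection fails with probability at most
$$u^2z\exp\!\big(-\gamma^2(z/2-1)/2\big).$$
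This is at most $2^{-u}$ whenever $z\ge C_\gamma u$, for a large enough constant $C_\gamma$. That condition is $t\ge C_\gamma^2u^4$. ∎

### C.2 Proof of Corollary 7

A class and its closure in $\mathcal M$ have the same random star number. Indeed, the distribution in Definition 4 involves finitely many hypotheses. Replacing them by sufficiently close members of the class preserves strict separation, and changes their labels only on a set of arbitrarily small measure. So closures of $a$-tame sets are $a$-tame.

Fix $a$, and call a set *coverable* if countably many closed $a$-tame sets cover it. By Theorem 1, it suffices to show that $\mathcal H$ is not coverable exactly when it contains a $G_\delta$ set as in the statement.

Suppose $\mathcal H$ is coverable, and let $G\subseteq\mathcal H$ be a nonempty $G_\delta$ set. Then $G$ is Polish. By the Baire category theorem, one of the closed covering sets contains a nonempty relatively open subset of $G$, and this subset is $a$-tame.

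Suppose $\mathcal H$ is not coverable. By Lemma 14, it contains a $G_\delta$ set $G_0$ that is not coverable. Remove from $G_0$ all its coverable relatively open subsets, and call the remainder $G$. By separability the removed part is coverable, so $G$ is a nonempty $G_\delta$ set.

If $U$ is open and $U\cap G$ is $a$-tame, then $U\cap G_0$ is coverable and was removed. Hence $U\cap G$ is empty. ∎

### C.3 Proof of Theorem 8

The noiseless model is a special case of bounded noise, which gives one direction. For the other, take the pieces $\mathcal H_k$ from Lemma 5.

Each piece is totally bounded, by the counting argument of [14]. A leaf is accurate for at most one member of a $2\varepsilon$-separated set, so such a set has at most $\frac43 2^{\Lambda(\mathcal H_k,\varepsilon)}$ members.

Fix a piece, an accuracy $\varepsilon$, and a noiseless learner as in Definition 2 that uses $n\ge1$ labels. Put $\gamma=1/2-\beta$ and $r=\lceil\ln(12n)/(2\gamma^2)\rceil$. Choose $J$ so that every index in the learner's tree is at most $J$ with probability at least $11/12$. Take a finite cover $V$ of the piece at scale $1/(12J(r+1))$. Partition $\mathcal X$ into finitely many cells according to the labels given by $V$.

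To each point $X_i$ of the learner's pool, attach $r$ points from a separate pool, drawn from $\mu$ conditioned on the cell of $X_i$. Each attached point has marginal law $\mu$. Simulate the noiseless learner, answering a query for $i$ by the majority of the noisy labels of the points attached to $X_i$.

Fix a target $h$ in the piece and a nearest $g\in V$. With probability at least $11/12$, the classifiers $h$ and $g$ agree on $X_1,\dots,X_J$ and on all points attached to them. Since $g$ is constant on cells, each of these attached points then has the same true label as its $X_i$.

Condition on the pools and seed, and suppose both good events occur. The noiseless run then queries a fixed set of at most $n$ indices. By Hoeffding's inequality, the probability that any of their majority votes is wrong or tied is at most $ne^{-2r\gamma^2}\le1/12$. Otherwise the simulation reproduces the noiseless run.

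The simulation therefore has error at most $\varepsilon$ with probability at least $3/4-3/12=1/2$. It uses at most $nr=O(n\log(2n)/\gamma^2)$ labels, so its label complexity is again piecewise polylogarithmic. Lemma 19 gives an exponential rate under noise. ∎
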